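# The α–β Coverage Guarantee for LLM-Guided Facility Location: A One-Paragraph Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The LEG framework of Trabelsi et al. lets a large language model (LLM) advise on where to upgrade health facilities, while guaranteeing a $1-(1-\beta/b)^{\alpha b}\ge 1-e^{-\alpha\beta}$ fraction of the optimal coverage. We prove this guarantee at full strength, including its multi-round version, with one loop invariant and no lemmas. An example shows that the invariant gives the exact worst-case ratio. The proof is simpler than the original, which is the only proof of the full statement that we know. Its central inequality is classical, however, and we do not obtain an argument simpler than the textbook analysis of the plain greedy algorithm.

**Keywords:** Health Facility Location, Submodular Maximization, Greedy Algorithms, Loop Invariants

## 1 Introduction

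Planners who upgrade health posts in Ethiopia must reach as many people as their budget allows, and must also respect expert advice that has no numerical form. The LEG framework [7] addresses both needs. An LLM turns the advice into district quotas, and a greedy procedure selects the sites. For an $\alpha$ fraction of its picks, the procedure accepts an advised site only if its gain is at least $\beta$ times the best available gain.

The main theorem of [7] bounds the coverage that this procedure can lose. Its proof defines two kinds of prefix, extracts a subsequence of good picks in one lemma, solves a recurrence along that subsequence in a second lemma, and concatenates the subsequences of different rounds. We show that a counter can replace this structure.

### 1.1 Proof description

Call the difference between the optimal coverage and the current coverage the *gap*. The $b$ optimal sites together close the gap, so the best available gain is at least a $1/b$ share of it. Each pick that is subject to the $\beta$-test therefore removes at least a $\beta/b$ share, and no pick widens the gap. At least $\alpha b$ picks are tested, which gives the bound. Appendix A contains the complete proof.

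### 1.2 Contributions

▷ *A direct proof.* One invariant yields both theorems of [7] for every nonnegative monotone submodular objective. It needs no subsequences, no gluing of rounds, no integrality of $\alpha b$ and no cited result.

▷ *The exact ratio.* With $K$ tested picks, the worst-case ratio is exactly $1-(1-\beta/b)^K$, however the budget is divided into rounds.

▷ *Limits of the simplification.* The saving is in the structure of the proof. Its underlying idea comes from [6] and is also used in [7]. For $\alpha=\beta=1$, the theorem is the classical greedy bound and our proof is the usual one. We thus bring the full theorem down to the length of that special case, but not below it.

## 2 Related Works

### 2.1 Greedy submodular maximization

Nemhauser, Wolsey and Fisher [6] proved the ratio $1-(1-1/b)^b$ for the greedy algorithm. The shortest proof of it that we know contracts the gap at each step; see [1] for a recent account. Young [8] presents the coverage case as a loop invariant with a logarithmic potential, and Chakrabarty and Cote [2] give a dual-fitting proof. We take the contraction from [6] and the invariant presentation from [8], without the logarithm.

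### 2.2 Approximate greedy selection

Hochbaum and Pathria [5] analyze maximum coverage when every pick is $\beta$-approximate. Goundan and Schulz [3] treat general monotone submodular functions with an approximate oracle. Closest to our setting, Hassidim and Singer [4] allow the quality of the pick to vary between steps. A run of LEG is of this kind, with quality at least $\beta$ on tested picks and at least $0$ on the others. We invoke none of these results.

## 3 Settings and Problem Formulation

### 3.1 Settings

The finite set $V=T_1\uplus\dots\uplus T_r$ of candidate cells is divided into districts. For a function $f:2^V\to\mathbb R_{\ge0}$, write $f(v\mid X)=f(X\cup\{v\})-f(X)$ for the *gain* of $v$ at $X$. We assume that $f$ is monotone and submodular, that is,

$$0\le f(v\mid Y)\le f(v\mid X)\qquad\text{for all }X\subseteq Y\subseteq V\text{ and }v\in V. \tag{1}$$

The population covered by a set of facilities is such a function. We use the convention $0^0=1$.

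### 3.2 Problem formulation

Fix $\alpha,\beta\in[0,1]$ and an integer budget $1\le b\le|V|$. Let $OPT_b$ maximize $f$ among sets of $b$ cells. The task is to bound the coverage of LEG from below in terms of $f(OPT_b)$, whatever district quotas the LLM proposes.

## 4 Proposed Method

### 4.1 Algorithm overview

We restate the selection procedure of [7]. It receives a current allocation $X$, a budget $n$ and district quotas $d$. As in [7], the quotas are assumed to leave a cell available at every pick.

> **GuidedGreedy.** For $j=1,\dots,n$:
>
> 1. Let $c$ have the largest gain at $X$ among all unselected cells.
> 2. Let $c_d$ have the largest gain at $X$ among unselected cells in districts with positive quota.
> 3. If $j>\kappa(n)$ or $f(c_d\mid X)\ge\beta f(c\mid X)$, add $c_d$ to $X$ and reduce its district's quota by one. Otherwise add $c$.

We call the first $\kappa(n)$ picks *tested*. The pseudocode of [7] has $\kappa(n)=\min\{n,\lceil\alpha n\rceil+1\}$, while its analysis uses $\lceil\alpha n\rceil$ picks. We allow any integer $\kappa(n)$ with $\alpha n\le\kappa(n)\le n$, which covers both.

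LEG repeatedly asks the LLM for quotas, runs GuidedGreedy from $X=\emptyset$ with $n=b$, and returns the last result. Only that last call matters for the guarantee.

### 4.2 Theoretical guarantee

**Theorem 1** ([7, Theorem 4.1])**.** *The allocation $S$ returned by LEG satisfies*

$$f(S)\ \ge\ \Big(1-\big(1-\tfrac{\beta}{b}\big)^{\alpha b}\Big)f(OPT_b)\ \ge\ \big(1-e^{-\alpha\beta}\big)f(OPT_b). \tag{2}$$

The proof gives the factor $1-q^K$, where $q=1-\beta/b$ and $K\ge\alpha b$ is the number of tested picks. This factor cannot be improved.

**An Example.** We adapt the standard row-and-column instance for greedy coverage (see [5]). Arrange a population of total weight $1$ in $K+1$ rows and $b$ columns. Row $i\le K$ has weight $q^{i-1}-q^i$, and the last row has weight $q^K$. Each row is spread evenly over the columns. There are three districts:

- $T_1=\{x_1,\dots,x_K\}$, where $x_i$ covers row $i$.
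- $T_2$ has $b$ cells, one covering each column, so $f(OPT_b)=1$.
- $T_3$ has $b$ cells that cover nobody.

Take the quotas $(K,0,b-K)$, and break ties in favor of the unselected $x_i$ of least index. When exactly the first $i-1$ rows are covered, the best gain is $q^{i-1}/b$, attained by a column. The best advised cell is $x_i$, whose gain $\beta q^{i-1}/b$ passes the test with equality. The tested picks are therefore $x_1,\dots,x_K$. They exhaust the quota of $T_1$, so the other picks lie in $T_3$, and $f(S)=1-q^K$.

### 4.3 Supporting online budget

Suppose that budgets $b_1,\dots,b_t$ arrive in successive rounds, and put $b=\sum_\ell b_\ell$. In round $\ell$, each call to GuidedGreedy starts from the allocation of the earlier rounds and uses $n=b_\ell$. The result of the round's last call is kept.

**Theorem 2** ([7, Theorem 4.2])**.** *The allocation $S$ held after round $t$ satisfies (2).*

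The sharper factor $1-q^K$ also holds here, with $K=\sum_\ell\kappa(b_\ell)$. The example above attains it when round $\ell$ uses the quotas $(\kappa(b_\ell),0,b_\ell-\kappa(b_\ell))$.

**Remark 1 (Counting within a round).** Our index $j$ counts only the picks of the current round, as the proof in [7] does. The pseudocode there instead compares the size of the whole allocation with the round's budget. This makes no difference to Theorem 1, but Theorem 2 would fail under that literal reading. With $f(S)=|S|$, $b_1=b_2=1$ and $\alpha=\beta=1$, the second round would add nothing, giving the ratio $1/2<3/4$.

## 5 Conclusions

The single-round and multi-round guarantees of LEG both follow from counting how often the gap contracts. The number of tested picks determines the exact worst-case ratio, and their positions in the run are irrelevant. Any simpler proof of the full theorem would also have to prove the classical greedy bound, which is the case $\alpha=\beta=1$.

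## References

[1] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser and A. Lutz. Incremental submodular maximization: Better than greedy. arXiv:2606.28558, 2026.

[2] D. Chakrabarty and L. Cote. A primal-dual analysis of monotone submodular maximization. arXiv:2311.07808, 2023.

[3] P. R. Goundan and A. S. Schulz. Revisiting the greedy approach to submodular set function maximization. Optimization Online, 2007.

[4] A. Hassidim and Y. Singer. Robust guarantees of stochastic greedy algorithms. *ICML*, PMLR 70:1424–1432, 2017.

[5] D. S. Hochbaum and A. Pathria. Analysis of the greedy approach in problems of maximum $k$-coverage. *Naval Research Logistics* 45:615–627, 1998.

[6] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14:265–294, 1978.

[7] Y. Trabelsi, G. Xiong, F. Getnet, S. Verguet and M. Tambe. Health facility location in Ethiopia: Leveraging LLMs to integrate expert knowledge into algorithmic planning. *AAMAS*, 2026. arXiv:2601.11479.

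[8] N. E. Young. MaxCoverageByGreedy. Course notes, University of California, Riverside, 2004.

## A Proofs of Theorems 1 and 2

We prove Theorem 2. Setting $t=1$ gives Theorem 1.

*Proof.* Put $M=f(OPT_b)$ and $q=1-\beta/b\in[0,1]$, and follow the picks that build $S$. We claim that the current allocation $X$ and the number $k$ of tested picks made so far always satisfy

$$M-f(X)\le q^kM. \tag{3}$$

This holds at the start because $f(\emptyset)\ge0$, and an untested pick preserves it because $f$ is monotone. Consider a tested pick $s$, and let $m$ be the largest gain at $X$. Step 3 ensures that $f(s\mid X)\ge\beta m$. If we add the $b$ cells of $OPT_b$ to $X$ one at a time, then by (1) each raises $f$ by at most $m$, so $M\le f(X\cup OPT_b)\le f(X)+bm$. Hence

$$M-f(X\cup\{s\})\ \le\ M-f(X)-\beta m\ \le\ q\,\big(M-f(X)\big)\ \le\ q^{k+1}M,$$

and (3) is preserved. At the end, $X=S$ and $k=\sum_\ell\kappa(b_\ell)\ge\alpha b$. Since $0\le q\le e^{-\beta/b}\le1$, we have $q^k\le q^{\alpha b}\le e^{-\alpha\beta}$, and (3) gives (2). ∎
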